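# A short proof of the i.i.d. representation for empirical estimators based on leave-one-out residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Müller, Schick and Wefelmeyer (2004) obtained an i.i.d. representation for the residual-based estimator of a linear functional $Eh(\varepsilon)$ of the error distribution in nonparametric regression. It holds if $h$ is smooth in the mean and the regression estimator is a sufficiently accurate and stable leave-one-out estimator whose residuals have negligible average. This note gives a shorter proof under the same assumptions. The covariance calculation on which the original proof rests is replaced by one application of the Cauchy–Schwarz inequality to coefficients in a product basis. Their expansion for the error variance and, for square-integrable $h$ and finite Fisher information, their efficiency theorem are also recovered.

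*AMS 2020 subject classifications.* Primary 62G05, 62G08, 62G20.

*Key words and Phrases.* Residual, leave-one-out estimator, Parseval identity, Hoeffding decomposition, stability, influence function.

## 1. Introduction

Suppose we observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ with $Y=r(X)+\varepsilon$. The function $r$ is unknown, and the error $\varepsilon$ is independent of $X$, centered, and of finite variance $\sigma^2$. Estimators $\hat r_{ni}$ of $r(X_i)$ give residuals $\hat\varepsilon_i=Y_i-\hat r_{ni}$, and these give the estimator $\hat H_n=\frac1n\sum_{i=1}^n h(\hat\varepsilon_i)$ of $Eh(\varepsilon)$. Write $\mu(s)=Eh(\varepsilon-s)$. The main theorem of Müller, Schick and Wefelmeyer (2004), henceforth MSW, is the representation

$$\hat H_n=\frac1n\sum_{i=1}^n\big(h(\varepsilon_i)+\mu'(0)\varepsilon_i\big)+o_p(n^{-1/2}).\tag{1.1}$$

It requires smoothness of $h$ in the mean. It also requires that $\hat r_{ni}$ be accurate, not use $Y_i$, and depend little on each of the other responses, and that the residuals sum to $o_p(n^{1/2})$. The exact conditions are in Section 2.

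The difficulty in (1.1) is to bound a sum $\sum_i D_i$ of dependent terms, where $D_i$ integrates to zero over $\varepsilon_i$. Following Schick (1993), MSW multiply out the square of this sum. They treat the diagonal by truncating at a level that tends to zero slowly enough. For the cross products they construct centered approximations $D_{ij}$ of $D_i$ that are free of $\varepsilon_j$, and show that three mixed moments vanish. This gives, conditionally on the covariates,

$$E[D_iD_j]=E[(D_i-D_{ij})(D_j-D_{ji})],\qquad i\ne j.\tag{1.2}$$

They then bound the products by squares and undo the centering. We know of no other proof of their theorem.

For related leave-one-out constructions see Schick (1987) and Forrester, Hooper, Peng and Schick (2003). Identity (1.2) is also the usual tool for second moments in work on stable algorithms and cross-validation; see Bousquet, Klochkov and Zhivotovskiy (2020), who credit Feldman and Vondrák (2018), as well as Chen, Syrgkanis and Austern (2022) and Zou, Rahnama Rad and Maleki (2026). Its operator form is the isometry for the discrete divergence in Decreusefond and Halconruy (2019).

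Here we do not multiply out the square. We expand the summands in a product basis and count. A basis function involving $d$ of the errors can occur in at most $d$ of the $D_i$, so the Cauchy–Schwarz inequality costs a factor $d$. The same basis function is counted $d$ times when we add up the effects of the individual errors on a summand, and these effects are what the assumptions control. This observation, Lemma 1 below, replaces the whole second moment calculation. We need neither (1.2) nor any other covariance, the approximations need not be centered, and a fixed truncation level suffices. The only tool used in their place is Parseval's identity.

The ingredients have precedents. From MSW we keep the idea of truncating and the split into a centered sum and a Taylor term. The inequality in Lemma 1 is not new in substance, since it can be deduced from (1.2) or from the isometry just mentioned. The counting is that of the spectral proof of the Efron–Stein inequality; see Hoeffding (1948), Efron and Stein (1981) and O'Donnell (2014, Chapter 8). Its Gaussian counterpart is the chaos expansion of the Skorokhod integral; see Nualart (2006, Section 1.3). The closest work is Nguyen-Cung and Nguyen (2026). They use the fact that every Hoeffding component of $D_i$ involves the $i$-th coordinate, and bound second and higher moments under uniformly bounded differences, a condition not available here. Our contribution is the resulting proof of (1.1), through a form of the inequality that applies directly to the uncentered summands.

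Section 2 states the theorem and the lemma, and Section 3 comments on the assumptions. Sections 4 and 5 treat the error variance and efficiency. The complete proof of (1.1) is in Section 6 and can be read directly after Section 2.

## 2. Result

Let $F$ be the distribution function of $\varepsilon$, and let $\mathbf X=(X_1,\dots,X_n)$. Given $\mathbf X$, every statistic is a function of the independent errors $\varepsilon_1,\dots,\varepsilon_n$. We write $E_j$ for integration over $\varepsilon_j$ with respect to $F$, all other variables being held fixed. This is the conditional expectation given $\mathbf X$ and the responses other than $Y_j$. Put
$$\hat r_{nij}=E_j\hat r_{ni}.$$
The two assumptions are those of MSW, with their numbering.

**Assumption 1.** For some $\alpha\in(0,1]$ and positive $c,C_1,C_2$, the function $\mu$ is finite on $[-c,c]$ and has a derivative at zero, and for all $|s|,|t|\le c$,

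$$\int\big(h(z+t+s)-h(z+t)\big)^2\,dF(z)\le C_1|s|^{1+\alpha},\tag{2.1}$$

$$|\mu(s)-\mu(0)-\mu'(0)s|\le C_2|s|^{1+\alpha}.\tag{2.2}$$

**Assumption 2.** For each $i$, the estimator $\hat r_{ni}$ is free of $Y_i$. With the same $\alpha$,

$$\max_{1\le i\le n}|\hat r_{ni}-r(X_i)|=o_p(1),\tag{2.3}$$

$$\frac1n\sum_{i=1}^n|\hat r_{ni}-r(X_i)|^{1+\alpha}=o_p(n^{-1/2}),\tag{2.4}$$

$$\frac1n\sum_{i=1}^n\sum_{j\ne i}E\big(|\hat r_{nij}-\hat r_{ni}|^{1+\alpha}\,\big|\,\mathbf X\big)=o_p(1),\tag{2.5}$$

$$\sum_{i=1}^n\big(\hat r_{ni}-r(X_i)\big)=\sum_{i=1}^n\varepsilon_i+o_p(n^{1/2}).\tag{2.6}$$

**Theorem 1** (MSW, Theorem 1). *Assumptions 1 and 2 imply the representation (1.1). Hence $n^{1/2}(\hat H_n-Eh(\varepsilon))$ converges in distribution to $N(0,\tau_*^2)$ whenever the variance*
$$\tau_*^2=E\big[(h(\varepsilon)-Eh(\varepsilon)+\mu'(0)\varepsilon)^2\big]$$
*is finite.*

Finiteness of $\tau_*^2$ is tacit in the normality statement of MSW. The representation does not need it. The proof rests on the following inequality.

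**Lemma 1.** *For $i,j=1,\dots,n$, let $U_i$ and $U_{ij}$ be square-integrable functions of $\varepsilon_1,\dots,\varepsilon_n$, with $U_{ij}$ free of $\varepsilon_j$. Then*

$$E\Big[\Big(\sum_{i=1}^n(U_i-E_iU_i)\Big)^2\Big]\le\sum_{i=1}^n\sum_{j=1}^nE\big[(U_i-U_{ij})^2\big].\tag{2.7}$$

## 3. Discussion of the assumptions

Each condition has a definite role in the proof. Condition (2.1) bounds the right-hand side of (2.7) in terms of the regression estimator, and (2.3) and (2.5) make this bound small. Conditions (2.2) and (2.4) linearize the terms $E_iU_i$. Finally, (2.3) removes the truncation, and (2.6) identifies the linear term. MSW verify Assumption 2 for undersmoothed local polynomial smoothers in their Theorem 2. That verification is separate from Theorem 1, and we do not revisit it.

The counting argument suggests that the worst case is a product involving all the errors. Take standard normal errors and $\Pi=\prod_{j=1}^n\operatorname{sgn}\varepsilon_j$. For $U_i=\Pi$ and $U_{ij}=0$, both sides of (2.7) equal $n^2$.

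The same product shows that $o_p(1)$ in (2.5) cannot in general be relaxed to $O_p(1)$. Let $r=0$ and $h(z)=z^2$, so that Assumption 1 holds with $\alpha=1$ and $\mu'(0)=0$. Set
$$\hat r_{ni}=\frac1{n-1}\sum_{j\ne i}Y_j+n^{-1/2}\prod_{j\ne i}\operatorname{sgn}Y_j.$$
Then $\max_i|\hat r_{ni}|=O_p(n^{-1/2})$ and $\sum_i\hat r_{ni}=\sum_i\varepsilon_i+n^{-1/2}\Pi\sum_i\operatorname{sgn}\varepsilon_i$. Thus (2.3), (2.4) and (2.6) hold, while the left-hand side of (2.5) tends to one. The representation fails because
$$n^{-1/2}\sum_{i=1}^n(\hat\varepsilon_i^2-\varepsilon_i^2)=-\frac{2\Pi}{n}\sum_{i=1}^n|\varepsilon_i|+o_p(1).$$

## 4. Estimating the error variance

For $h(z)=z^2$, Lemma 1 applies without truncation. Let $\hat r_{ni}$ be free of $Y_i$, and put
$$A_n=\frac1n\sum_{i=1}^nE\big((\hat r_{ni}-r(X_i))^2\,\big|\,\mathbf X\big),\qquad B_n=\frac1n\sum_{i=1}^n\sum_{j\ne i}E\big((\hat r_{nij}-\hat r_{ni})^2\,\big|\,\mathbf X\big).$$
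Choose $U_i=\varepsilon_i(\hat r_{ni}-r(X_i))$, $U_{ii}=0$, and $U_{ij}=\varepsilon_i(\hat r_{nij}-r(X_i))$ for $j\ne i$. Where $A_n+B_n$ is finite, these are square-integrable given $\mathbf X$, and $E_iU_i=0$. By Lemma 1, the conditional second moment of $n^{-1/2}\sum_iU_i$ is at most $\sigma^2(A_n+B_n)$. Since
$$\hat\varepsilon_i^2-\varepsilon_i^2=-2U_i+(\hat r_{ni}-r(X_i))^2,$$
the conditional Markov inequality gives the next theorem.

**Theorem 2** (MSW, Theorem 3). *If each $\hat r_{ni}$ is free of $Y_i$, and if $A_n=o_p(n^{-1/2})$ and $B_n=o_p(1)$, then*
$$\frac1n\sum_{i=1}^n\hat\varepsilon_i^2=\frac1n\sum_{i=1}^n\varepsilon_i^2+o_p(n^{-1/2}).$$

## 5. Efficiency

MSW prove efficiency by calculating the canonical gradient of an arbitrary differentiable functional. For $Eh(\varepsilon)$ alone, it is quicker to check the standard criterion on the influence function from Theorem 1,
$$\psi(z)=h(z)-Eh(\varepsilon)+\mu'(0)z.$$
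Throughout this section, Assumptions 1 and 2 hold and $h\in L_2(F)$. We add the following condition.

**Assumption 3.** The error has an absolutely continuous density $f$, and $\ell=-f'/f$ belongs to $L_2(F)$.

Integration by parts gives $E\ell(\varepsilon)=0$ and $E[\varepsilon\ell(\varepsilon)]=1$. Let $V$ consist of the $v\in L_2(F)$ with $Ev(\varepsilon)=E[\varepsilon v(\varepsilon)]=0$. Densities $f_s$ are said to have Hellinger derivative $v$ if $(f_s^{1/2}-f^{1/2})/s\to vf^{1/2}/2$ in $L_2$ as $s\to0$.

The local model, with $s=n^{-1/2}$, is that of MSW. It replaces $r$ by $r+su$ with $Eu(X)^2<\infty$, the error density by mean zero densities $f_s$ with Hellinger derivative $v\in V$, and the covariate density by densities with Hellinger derivative $w$. We take $\int h^2f_s$ to be bounded along each path, which ensures that the functional is differentiable. Three standard facts are used.

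(a) Under Assumption 3, the shifts $f(\cdot+s)$ have Hellinger derivative $-\ell$, and the density of $(X,Y)$ in the local model has Hellinger derivative, or score, $\ell(\varepsilon)u(X)+v(\varepsilon)+w(X)$. See Hájek and Šidák (1967, pp. 210–214) and Schick (1993, Lemma 3.4).

(b) If $f_s$ has Hellinger derivative $v$ and $\int h^2f_s$ is bounded, then $\int hf_s$ has derivative $\int hv\,dF$ at zero. See Ibragimov and Has'minskii (1981, Chapter I, Lemma 7.2).

(c) An asymptotically linear estimator is regular and efficient if its influence function is itself a score, and its inner product with each score equals the derivative of the functional along the corresponding path. See van der Vaart (1998, Lemma 25.23).

By (2.1), fact (b) applies to the shifts and gives $\mu'(0)=-E[h(\varepsilon)\ell(\varepsilon)]$. This says that $E[\psi(\varepsilon)\ell(\varepsilon)]=0$. Hence, by independence of $X$ and $\varepsilon$,
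$$E\big[\psi(\varepsilon)\big(\ell(\varepsilon)u(X)+v(\varepsilon)+w(X)\big)\big]=E[\psi(\varepsilon)v(\varepsilon)]=\int hv\,dF,$$
which by (b) is the derivative of $Eh(\varepsilon)$. Moreover, for $a=E[\varepsilon\psi(\varepsilon)]$ the function $\psi-a\ell$ lies in $V$. So $\psi(\varepsilon)$ is the score with $u=a$, $v=\psi-a\ell$ and $w=0$, and (c) applies.

**Theorem 3** (MSW, Theorem 4). *Under Assumptions 1 to 3, and for $h\in L_2(F)$, the estimator $\hat H_n$ is regular and efficient for $Eh(\varepsilon)$ in the local model above.*

## 6. Proofs

**Proof of Lemma 1.** Choose an orthonormal basis $e_0=1,e_1,e_2,\dots$ of $L_2(F)$. The products $e=e_{k_1}(\varepsilon_1)\cdots e_{k_n}(\varepsilon_n)$ form an orthonormal basis of $L_2(F^n)$. By Parseval's identity it suffices to compare what one such $e$ contributes to the two sides of (2.7).

Put $S=\{j:k_j\ne0\}$ and $u_i=E[U_ie]$. For $j\notin S$, the product $e$ is free of $\varepsilon_j$. For $j\in S$, it is orthogonal to every function free of $\varepsilon_j$. Hence the coefficient of $U_i-E_iU_i$ is $u_i\mathbf 1[i\in S]$, and that of $U_i-U_{ij}$ is $u_i$ whenever $j\in S$. So $e$ contributes $(\sum_{i\in S}u_i)^2$ to the left-hand side and at least $|S|\sum_{i=1}^nu_i^2$ to the right-hand side. The Cauchy–Schwarz inequality finishes the proof. ∎

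**Proof of Theorem 1.** Write $[s]$ for the point of $[-c/2,c/2]$ nearest to $s$. Put $\Delta_i=[\hat r_{ni}-r(X_i)]$, $\Delta_{ii}=0$, and $\Delta_{ij}=[\hat r_{nij}-r(X_i)]$ for $j\ne i$. Define
$$U_i=h(\varepsilon_i-\Delta_i)-h(\varepsilon_i),\qquad U_{ij}=h(\varepsilon_i-\Delta_{ij})-h(\varepsilon_i).$$
Then $U_{ij}$ is free of $\varepsilon_j$. Since $\Delta_i$ and $\Delta_{ij}$ are free of $\varepsilon_i$, integration over $\varepsilon_i$ and (2.1) show that $U_i$ and $U_{ij}$ are square-integrable, with
$$E_iU_i=\mu(\Delta_i)-\mu(0),\qquad E_i\big[(U_i-U_{ij})^2\big]\le C_1|\Delta_i-\Delta_{ij}|^{1+\alpha}.$$
Apply Lemma 1 given $\mathbf X$. As truncation does not increase distances,
$$\frac1nE\Big(\Big(\sum_{i=1}^n(U_i-E_iU_i)\Big)^2\,\Big|\,\mathbf X\Big)\le C_1E\big(\max_i|\Delta_i|^{1+\alpha}\,\big|\,\mathbf X\big)+\frac{C_1}n\sum_{i=1}^n\sum_{j\ne i}E\big(|\hat r_{ni}-\hat r_{nij}|^{1+\alpha}\,\big|\,\mathbf X\big).$$
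The first term on the right tends to zero in mean, by (2.3) and bounded convergence. The second is $o_p(1)$ by (2.5). The conditional Chebyshev inequality, followed by (2.2) and (2.4), now gives
$$\sum_{i=1}^nU_i=\sum_{i=1}^n\big(\mu(\Delta_i)-\mu(0)\big)+o_p(n^{1/2})=\mu'(0)\sum_{i=1}^n\Delta_i+o_p(n^{1/2}).$$
By (2.3), with probability tending to one we have $\Delta_i=\hat r_{ni}-r(X_i)$, and hence $U_i=h(\hat\varepsilon_i)-h(\varepsilon_i)$, for all $i$. Thus (2.6) turns the last display into (1.1). Asymptotic normality follows from the central limit theorem. ∎
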